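# Project power of the sceptical $p$-value: the two-trials rule is least powerful among symmetric, monotone and convex success criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** The controlled sceptical $p$-value contains the two-trials rule as the endpoint of a family of success criteria with a common overall Type-I error rate. We ask whether moving away from this endpoint can ever cost power. Throughout, the effect estimates are independent and normal, with known standard errors fixed in advance. We first show that the success probability increases strictly along the family whenever the standardised effects have a non-negative sum and are not both zero. Our main result holds for any number $n$ of studies and any level. Among all criteria with a given overall Type-I error rate whose success region is symmetric, monotone and convex in the $z$-values, the $n$-trials rule is the unique uniformly least powerful one against non-negative effects. This class includes Pearson's method and the harmonic mean $\chi^2$-test. The proof rests on a new sharp inequality: among monotone convex sets with a given Gaussian barycentre, the orthant has the smallest Gaussian measure. For convex regions, this also answers a question of Keller, Mossel and Sen.

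## 1 Introduction

Evidence from an original study and its replication is usually judged with the two-trials rule, which asks for two one-sided $p$-values of at most $\alpha$. Its overall Type-I error (T1E) rate is $\alpha^2$. Its project power, the probability of success before either study has been conducted, is known to be rather low (Maca et al., 2002). Several alternatives have therefore been calibrated to the same overall T1E rate. Each of them accepts some outcomes that the two-trials rule rejects and rejects others that it accepts, so a gain in power is not automatic.

One alternative is the sceptical $p$-value of Held (2020a). Micheloud, Balabdaoui and Held (2023) recalibrated it to have overall T1E rate exactly $\alpha^2$ for every value of the variance ratio $c$. This produces a continuum of success regions. It starts with the two-trials rule at $c=0$, passes through the harmonic mean $\chi^2$-test (Held, 2020b) at $c=1$, and ends with a test based on the product of the $z$-values. By numerical integration at $\alpha=0.025$ and two values of the original power, they found a larger project power than for the two-trials rule. Held (2024) observed the same in simulations of Pearson's method, Edgington's method and the harmonic mean $\chi^2$-test, with two and with three studies.

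To our knowledge, no theorem explains these findings. The convexity criterion of Birnbaum (1954) shows that the two-trials rule is inadmissible as a test of no effect in both studies. It disqualifies the sceptical $p$-value as well, so it does not rank the two. The closest theoretical work is by Keller, Mossel and Sen (2012, Section 1.1). They asked for the least powerful test of a common normal mean among monotone tests that are invariant under a transitive group of permutations. Their bounds determine the detectable effect size up to a factor that does not depend on $n$. Such bounds do not identify the worst test and cannot compare two criteria for a given number of studies.

In this paper we ask whether the endpoint $c=0$ is an extreme point in terms of power. It is, both within the sceptical family and in a much larger class. For any number $n$ of studies with independent normal estimates, every other symmetric, monotone and convex success region has strictly larger power than the $n$-trials rule with the same overall T1E rate. This holds at all non-negative effects that are not all zero. The effects and the sample sizes may differ between studies.

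Section 2 introduces the class of criteria. The sceptical family is ordered in Section 3.1, and the main result is stated in Section 3.2. It is derived in Section 3.3 from a sharp inequality for Gaussian measure. Sections 3.4 and 3.5 weaken the symmetry assumption. Section 4 gives applications and Section 5 a discussion. The longer proofs are in the Supporting Material (SM).

## 2 A framework for comparing success criteria

Let $\hat\theta_1,\dots,\hat\theta_n$ be independent normal estimates of the effects $\theta_1,\dots,\theta_n$. Their standard errors $\sigma_i$ are known and fixed in advance. Then
$$z_i=\hat\theta_i/\sigma_i\sim \mathrm N(\mu_i,1),\qquad \mu_i=\theta_i/\sigma_i .$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, $p_i=\bar\Phi(z_i)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $n=2$ we also use the labels $o$ and $r$ for the original and the replication study. The symbol $Z$ denotes a standard normal vector and $|\cdot|$ the Euclidean norm.

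### 2.1 Success regions and error rates

A *success region* is a closed set $R\subset\mathbb R^n$ whose success probability
$$\pi_R(\mu)=\Pr(\mu+Z\in R)$$
satisfies $0<\pi_R(0)<1$. The value $\pi_R(0)$ is the overall T1E rate, which we write as $\alpha^n$. If all $\mu_i$ are positive, $\pi_R(\mu)$ is the project power. If some are zero, it is a partial T1E rate.

We call $R$

- *monotone* if increasing a $z$-value never turns success into failure;
- *symmetric* if it is invariant under all permutations of the $z$-values;
- *convex* if every weighted average of two successful $z$-vectors is successful.

Symmetry and convexity together imply that spreading the same total evidence more evenly over the studies never destroys success. This is a natural requirement for a measure of replicability.

An *orthant* is a set $\prod_i\{z_i\ge a_i\}$ with $a_i\in[-\infty,\infty)$. The *$n$-trials rule* is the orthant $Q_\alpha=[z_\alpha,\infty)^n$. It has all three properties, and its success probability is $\prod_i\Phi(\mu_i-z_\alpha)$.

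### 2.2 The sceptical $p$-value

Let $0<\alpha<1/2$ and $0<c<\infty$. The controlled sceptical $p$-value is at most $\alpha$ on
$$R_c=\bigl\{z_o,z_r>k_c:\ (z_o^2/k_c^2-1)(z_r^2/k_c^2-1)\ge c\bigr\},\tag{1}$$
where $k_c>0$ is determined by $\pi_{R_c}(0)=\alpha^2$ (Micheloud et al., 2023). The limiting cases are $R_0=Q_\alpha$ with $k_0=z_\alpha$, and
$$R_\infty=\{z_o,z_r>0:\ z_oz_r\ge \text{const}\},\qquad k_\infty=0,$$
again with overall T1E rate $\alpha^2$. In the replication setting $c=\sigma_o^2/\sigma_r^2$, but $c$ can also be treated as a tuning parameter (Held, 2024).

Each $R_c$ is symmetric, monotone and convex. For (1) this follows on taking logarithms, because $\log(z^2-k^2)=\log(z-k)+\log(z+k)$ is increasing and concave for $z>k$.

### 2.3 Other convex criteria

The same argument applies to any region $\{\sum_i g(z_i)\ge\text{const}\}$, where $g$ is increasing and concave on the real line or on an upper half-line. Examples are:

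- Stouffer's method, with $g(z)=z$;
- Pearson's method, with $g(z)=\log\Phi(z)$;
- the harmonic mean $\chi^2$-test, with $g(z)=-1/z^2$ for $z>0$;
- Edgington's method $\sum_i p_i\le b$ if $b\le1/2$, with $g(z)=\Phi(z)$ for $z\ge0$.

At overall T1E rate $0.025^2$, the restriction $b\le1/2$ allows up to four studies. The three properties are preserved under intersection, so bounds on the individual $p$-values may be added to any of these methods, provided the same bound is used for all studies.

## 3 Comparison of success probabilities

### 3.1 Ordering of the sceptical family

**Theorem 1.** *Let $0<\alpha<1/2$ and $0\le c<c'\le\infty$. If $\mu\neq0$ and $\mu_o+\mu_r\ge0$, then*
$$\pi_{R_{c'}}(\mu)>\pi_{R_c}(\mu).$$

The proof is in SM A. In the coordinates $z_o^2+z_r^2$ and $z_o^2z_r^2$, the boundary of every $R_c$ lies on a straight line. Two boundaries therefore cross only once on each side of the diagonal, and a likelihood ratio argument applies.

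Taking $c=0$ shows that the sceptical $p$-value has larger project power than the two-trials rule for every $\alpha<1/2$, every variance ratio and all positive effects. In particular, no shrinkage of the true replication effect towards zero reverses the comparison.

Suppose now that $c$ is the relative sample size and the two effects are equal and positive, so that $\mu_r=\sqrt c\,\mu_o$. Theorem 1 and monotonicity of $R_c$ then show that the project power is strictly increasing in $c$.

### 3.2 The least powerful criterion

The comparison with the endpoint does not depend on the algebraic form of (1), nor on the number of studies.

**Theorem 2.** *Let $n\ge2$ and $0<\alpha<1$. Let $R\subset\mathbb R^n$ be a symmetric, monotone and convex success region with overall T1E rate $\alpha^n$. Then*
$$\pi_R(\mu)\ \ge\ \prod_{i=1}^n\Phi(\mu_i-z_\alpha)\qquad\text{for all }\mu\in[0,\infty)^n.\tag{2}$$
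*If $R\ne Q_\alpha$, the inequality is strict for every such $\mu\neq0$.*

None of the three properties can be omitted. Take $n=2$, $\alpha=0.025$ and $\mu_o=\mu_r=2.80$, where the two-trials rule has project power 64%. The following regions have the same overall T1E rate.

- Tippett's region $\{\max(z_o,z_r)\ge3.42\}$ lacks only convexity and has power 46%.
- The region $\{z_r\ge3.23\}$ lacks only symmetry and has power of about one third.
- The half-plane $\{z_o+z_r\le\text{const}\}$ lacks only monotonicity and has power below $\alpha^2$.

The likelihood ratio argument behind Theorem 1 does not prove Theorem 2. For three studies at overall T1E rate $0.025^2$, the three-trials rule requires all $z_i\ge1.369$. The harmonic mean $\chi^2$-test requires positive $z$-values with $\sum_i z_i^{-2}\le1.142$. It gives up the point $(1.4,1.4,2.5)$ and gains the point $(1.3,1.95,1.95)$, although the first has the larger likelihood ratio under equal positive $\mu_i$.

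### 3.3 Effective thresholds

Instead we compare $R$ with a different orthant at each value of $\mu$. Let $h=\phi/\bar\Phi$ be the normal hazard function, which increases from $h(-\infty)=0$ to $\infty$. For a monotone success region define
$$v_i(\mu)=\frac{\partial\log\pi_R(\mu)}{\partial\mu_i},\qquad w_i(\mu)=h^{-1}\{v_i(\mu)\},\qquad a_i(\mu)=\mu_i+w_i(\mu).\tag{3}$$
If $R$ is an orthant, then $a_i(\mu)$ is its threshold for $z_i$. In general we call $a_i(\mu)$ the *effective threshold* of study $i$. The function $v_i$ is either identically zero or everywhere positive (SM C). In the second case we say that $R$ *depends on study $i$*. Every success region that is monotone depends on at least one study, since $\pi_R(\mu)\to1$ as all $\mu_i\to\infty$.

**Theorem 3.** *Let $R\subset\mathbb R^n$ be a monotone and convex success region.*

*(a) If $R$ depends on study $i$, then $|w_i(\mu)-w_i(\mu')|\le|\mu-\mu'|$ for all $\mu,\mu'\in\mathbb R^n$.*

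*(b) For every $\mu\in\mathbb R^n$,*
$$\pi_R(\mu)\ \ge\ \prod_{i=1}^n\Phi\{\mu_i-a_i(\mu)\}.\tag{4}$$
*Equality holds for all $\mu$ if $R$ is an orthant, and for no $\mu$ otherwise.*

*(c) If $R$ is also symmetric, then $\mu_i\le\mu_j$ implies $a_i(\mu)\le a_j(\mu)$.*

The three parts are proved in SM C, D and E. Since $v(0)=\mathrm E(Z\mid Z\in R)$, part (b) has a geometric meaning: *among monotone convex sets with a given Gaussian barycentre, the orthant has the smallest Gaussian measure.*

The proof of (b) uses the heat flow interpolation of Bakry and Ledoux (1996), in the Brownian form of Barthe and Maurey (2000). The new ingredient is (a). It resembles the result of Bakry and Ledoux that $\Phi^{-1}(\pi_R)$ is 1-Lipschitz, but it concerns the logarithmic derivatives of $\pi_R$ and its proof uses convexity.

*Proof of Theorem 2.* Let $R\ne Q_\alpha$. By symmetry, $R$ is not an orthant and depends on all studies. Define $\rho(\mu)$ as the common threshold that reproduces its success probability:
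$$\pi_R(\mu)=\prod_i\Phi\{\mu_i-\rho(\mu)\}.\tag{5}$$
Then $\rho(0)=z_\alpha$. By the implicit function theorem $\rho$ is smooth, and logarithmic differentiation of (5) gives
$$\frac{\partial\rho}{\partial\mu_j}=\frac{h(\rho-\mu_j)-h(a_j-\mu_j)}{\sum_i h(\rho-\mu_i)}.\tag{6}$$

Strict inequality in (4), together with (5), shows that $\max_i a_i(\mu)>\rho(\mu)$. By Theorem 3(c), this maximum is attained at every $j$ with $\mu_j=\max_i\mu_i$. Hence (6) is negative for every such $j$.

Now fix $\mu\in[0,\infty)^n$ with $\mu\ne0$, and join $0$ to $\mu$ by the piecewise linear path
$$\tau\mapsto(\min\{\mu_1,\tau\},\dots,\min\{\mu_n,\tau\}),\qquad 0\le\tau\le\max_i\mu_i .$$
At each stage only the largest coordinates increase, so $\rho$ decreases strictly along the path. Thus $\rho(\mu)<z_\alpha$, which is (2) with strict inequality. $\square$

### 3.4 Equal effects

If all $\mu_i$ are equal, less symmetry is needed. We call $R$ *transitive* if it is invariant under a transitive group of permutations of the studies. The next result answers the question of Keller et al. (2012) for regions that are convex or have a convex complement.

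**Corollary 1.** *Let $R$ be a monotone and transitive success region, and let $\mu=(\tau,\dots,\tau)$ with $\tau>0$.*

*(a) If $R$ is convex, its power at $\mu$ is at least that of the $n$-trials rule with the same overall T1E rate.*

*(b) If the complement of $R$ is convex, its power at $\mu$ is at least that of Tippett's region $\{\max_i z_i\ge\text{const}\}$ with the same overall T1E rate.*

*Proof.* Let $R$ be convex. By transitivity, all $a_i$ coincide on the diagonal, and by (4) their common value is at least $\rho$. By (6), $\rho$ is non-increasing along the entire diagonal, including its negative part. This gives (a).

For (b), let $C$ be the closure of $\{z:-z\notin R\}$. It is monotone, convex and transitive, and its boundary is a null set. With $\rho$ now referring to $C$, the first paragraph gives
$$1-\pi_R(\mu)=\pi_C(-\mu)=\Phi\{-\tau-\rho(-\mu)\}^n\le\Phi\{-\tau-\rho(0)\}^n .$$
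The right-hand side is the failure probability of Tippett's method with critical value $-\rho(0)$, and equality holds at $\tau=0$. $\square$

Part (b) applies to Fisher's method, because $-\log\bar\Phi$ is convex.

For a monotone region, the derivatives $I_i=\partial\pi_R(0)/\partial\mu_i$ are the *geometric influences* of Keller et al. (2012). With $p=\pi_R(0)$, their Theorem 1.4 states that
$$\max_i I_i\ge K\,p(1-p)\frac{\sqrt{\log n}}{n}$$
for a universal constant $K>0$; see also Cordero-Erausquin and Ledoux (2012). That result holds for general sets. For monotone convex sets, (4) gives $\max_i a_i(0)\ge z_\alpha$ with $\alpha=p^{1/n}$, and hence
$$\max_i I_i\ \ge\ \alpha^{n-1}\phi(z_\alpha).$$
This bound is exact for every $n$ and $p$, and it is attained only by $Q_\alpha$. For fixed $p$ and $n\to\infty$ it is asymptotic to $p\log(1/p)\sqrt{2\log n}/n$.

### 3.5 Weighted criteria for two studies

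Some criteria give more weight to the replication study. An example is the weighted Edgington rule $p_o+2p_r\le0.05$ (Held, Pawel and Micheloud, 2024), which is monotone and convex but not symmetric. The natural benchmark is then a two-trials rule with unequal thresholds. We can determine exactly which of these rules are dominated.

**Theorem 4.** *Let $R\subset\mathbb R^2$ be a monotone and convex success region that depends on both studies. Let $t_o,t_r\in\mathbb R$ satisfy $\bar\Phi(t_o)\bar\Phi(t_r)=\pi_R(0)$. Then*
$$\pi_R(\mu)\ge\Phi(\mu_o-t_o)\,\Phi(\mu_r-t_r)\qquad\text{for all }\mu\in[0,\infty)^2$$
*if and only if $t_o\le a_o(0)$ and $t_r\le a_r(0)$. At least one such pair $(t_o,t_r)$ exists.*

Uniform dominance can thus be checked from two derivatives at the null hypothesis. The proof is in SM F.

## 4 Application

### 4.1 Guaranteed project power

Theorem 2 gives a sample size rule that is valid for the whole class. Let $\alpha^n<1-\beta<1$. If every study is large enough that
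$$\theta_i/\sigma_i\ \ge\ z_\alpha+\Phi^{-1}\{(1-\beta)^{1/n}\},$$
then every symmetric, monotone and convex criterion with overall T1E rate $\alpha^n$ has project power at least $1-\beta$. The $n$-trials rule shows that this common bound cannot be lowered.

For equal $\mu_i$, Stouffer's method belongs to the class and is most powerful by the Neyman–Pearson lemma. Both extremes of the project power are therefore known exactly. They are shown in Table 1.

| $n$ | $\alpha$ | Study power 50% | Study power 80% | Study power 90% |
|---|---|---|---|---|
| 2 | 0.025 | 25 to 32 | 64 to 77 | 81 to 91 |
| 3 | 0.085 | 38 to 57 | 79 to 95 | 91 to 99 |
| 4 | 0.158 | 48 to 76 | 86 to 99 | 95 to 99.9 |

*Table 1: Smallest and largest project power (in %) over all symmetric, monotone and convex criteria with overall T1E rate $\alpha^n=0.025^2$. Study power is the common power of the individual studies at one-sided level 0.025.*

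For two studies with 90% power each, Held (2024, Table 1) reports simulated project powers of 81%, 83%, 86% and 87% for $c=0$, $0.04$, $0.43$ and $1$. These values increase with $c$, as Theorem 1 requires, and lie within the range in Table 1.

### 4.2 Comparison with meta-analysis

A fixed-effect meta-analysis of two studies with variance ratio $c$ flags success if $(z_o+\sqrt c\,z_r)/\sqrt{1+c}\ge z_{\alpha^2}$. For this region
$$v(0)=h(z_{\alpha^2})\,(1,\sqrt c)/\sqrt{1+c}.$$
By Theorem 4, its success probability is at least that of the two-trials rule for all non-negative effects if and only if
$$\frac{\min(1,c)}{1+c}\ \ge\ \left\{\frac{h(z_\alpha)}{h(z_{\alpha^2})}\right\}^2 .$$
At $\alpha=0.025$ this restricts $c$ to lie between about $0.81$ and $1.24$. The sceptical $p$-value has the same dominance property for every $c$.

### 4.3 Confidence limits

Confidence limits for a common effect $\theta$ have been obtained by inverting the sceptical $p$-value (Köppe et al., 2024) and the two-trials rule (Pawel, Roos and Held, 2025). For a monotone region $R$, the lower limit $\theta_L$ is the largest $\delta$ for which the vector with entries $(\hat\theta_i-\delta)/\sigma_i$ lies in $R$. Then
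$$\Pr(\theta_L\ge\delta)=\pi_R\{(\theta-\delta)/\sigma_1,\dots,(\theta-\delta)/\sigma_n\},$$
so the coverage is $1-\alpha^n$.

By Theorem 2, every symmetric, monotone and convex $R\ne Q_\alpha$ excludes each false value $\delta<\theta$ with higher probability than the $n$-trials rule. The sceptical lower limit is thus uniformly more accurate than the two-trials limit with the same coverage, whatever the standard errors.

## 5 Discussion

The power advantage of the sceptical $p$-value over the two-trials rule comes from the shape of its success region. In the normal model, any symmetric, monotone and convex deformation of the $n$-trials rule with the same overall T1E rate gains power at all positive effects. A power gain over this rule therefore does not single out a criterion within the class. The choice has to rest on the size of the gain and on the partial T1E rate.

Theorem 2 also contains an optimality property of the $n$-trials rule, because (2) allows some $\mu_i$ to be zero. Within the class, the $n$-trials rule has the smallest partial T1E rate at every configuration of non-negative effects. Likewise, by Theorem 1, the partial T1E rate of the sceptical $p$-value increases with $c$ at every fixed positive value of the non-null $\mu_i$. Micheloud et al. (2023) described this trade-off in terms of upper bounds on the partial T1E rate. It holds pointwise.

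Our results assume known standard errors that do not depend on the data, and two questions remain open. We have not extended Theorem 4 to three or more studies. We have also not identified the least powerful monotone transitive test when neither the region nor its complement is convex. The Tippett example in Section 3.2 shows that the $n$-trials rule is not the answer once convexity is dropped.

---

# Supporting material

## A The ordering of the sceptical family

We prove Theorem 1. First, $k_{c'}<k_c$. This is clear if $c'=\infty$. If $c'<\infty$ and $k_{c'}\ge k_c$, then $R_{c'}$ would be contained in
$$\{z_o,z_r>k_c:\ (z_o^2/k_c^2-1)(z_r^2/k_c^2-1)\ge c'\},$$
which has smaller null probability than $R_c$.

Put $x=z_o+z_r$ and $d=|z_o-z_r|$. By monotonicity and symmetry, $R_c=\{x\ge\psi_c(d)\}$ for a finite function $\psi_c$. Its even extension is convex, so $\psi_c$ is continuous and non-decreasing on $[0,\infty)$. The smaller coordinate of a boundary point is $\{\psi_c(d)-d\}/2$, and it tends to $k_c$ as $d\to\infty$. Hence $\psi_{c'}(d)<\psi_c(d)$ for large $d$.

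With $S=z_o^2+z_r^2$ and $P=z_o^2z_r^2$, the boundary points of $R_c$ satisfy
$$P=k_c^2S+(c-1)k_c^4\quad(0\le c<\infty),\qquad P=\text{const}\quad(c=\infty).$$
The lines for $c$ and $c'$ have different slopes. Moreover, $(S,P)$ determines a point of the positive quadrant up to the order of its coordinates. So $\psi_{c'}-\psi_c$ has at most one zero on $[0,\infty)$. It is positive somewhere, because the two regions have equal null probability. There is thus a $d^*>0$ such that it is positive for $d<d^*$ and negative for $d>d^*$. With $x^*=\psi_{c'}(d^*)$ we obtain
$$d>d^*,\ x\ge x^*\ \text{ on }R_{c'}\setminus R_c,\qquad d<d^*,\ x<x^*\ \text{ on }R_c\setminus R_{c'}.$$

On a symmetric set, the likelihood ratio $\exp(\mu\cdot z-|\mu|^2/2)$ has the same null integral as its symmetrisation
$$\ell(x,d)=\exp\{(\mu_o+\mu_r)x/2-|\mu|^2/2\}\,\cosh\{(\mu_o-\mu_r)d/2\}.$$
Under the assumptions on $\mu$, this function is non-decreasing in both arguments and strictly increasing in at least one. Hence $\ell\ge\ell(x^*,d^*)$ on $R_{c'}\setminus R_c$ and $\ell<\ell(x^*,d^*)$ on $R_c\setminus R_{c'}$. These two sets have the same positive null probability, and integration gives the result. $\square$

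## B The normal hazard function

Let $H=-\log\bar\Phi$ and $m(a)=h(a)-a$. Then
$$H'=h,\qquad h'=hm,\qquad m'=h'-1 .$$
Sampford (1953) proved that $0<h'<1$ and $h''>0$ on the whole real line. In particular $m>0$. For $v>0$ define
$$\kappa(v)=h'\{h^{-1}(v)\},\qquad G(v)=H\{h^{-1}(v)\}.$$
Thus $0<\kappa<1$, $\kappa'>0$ and $G>0$.

**Lemma B.**

*(i) $v\kappa'-\kappa^2\kappa''=2\kappa-2\kappa^2$, and $\kappa''\le0$.*

*(ii) $vG'-\kappa^2G''=v^2$, and $G''>0$.*

*(iii) For $\delta\ge0$, the function $T_\delta(v)=h\{h^{-1}(v)-\delta\}$, with $T_\delta(0)=0$, is convex on $[0,\infty)$.*

*Proof.* Write $v=h(a)$ and $m=m(a)$. Then $\kappa=vm$ and $d/da=\kappa\,d/dv$.

(i) Differentiating $\log h'=\log h+\log m$ once and twice with respect to $a$ gives
$$\kappa'=m+v-\frac1m,\qquad \kappa\kappa''=2\kappa-1-\frac{1-\kappa}{m^2}.\tag{B.1}$$
Since $\kappa(1-\kappa)/m^2=v/m-v^2$, it follows that
$$v\kappa'-\kappa^2\kappa''=(\kappa+v^2-v/m)-(2\kappa^2-\kappa)+(v/m-v^2)=2\kappa-2\kappa^2 .$$

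For the sign of $\kappa''$, put $N=\kappa^2\kappa''=v\kappa'-2\kappa+2\kappa^2$. Then
$$N'=vN/\kappa^2+(4\kappa-1)\kappa'.$$
Suppose that $N(v_0)>0$. By (B.1) we have $\kappa(v_0)>1/2$, so $\kappa>1/2$ on $[v_0,\infty)$. On this interval $N'>0$ wherever $N\ge0$, so $N$ stays positive. Then $\kappa$ is convex with positive slope on $[v_0,\infty)$, which contradicts $\kappa<1$.

(ii) We have $G'=h/h'=1/m$ and $G''=(1-\kappa)/(\kappa m^2)>0$. Therefore $\kappa^2G''=v/m-v^2=vG'-v^2$.

(iii) The function $T_\delta$ is continuous at $0$, and $T_\delta'(v)=h'(a-\delta)/h'(a)$. This ratio is non-decreasing in $a$, because $(\log h')''=\kappa\kappa''\le0$. $\square$

## C The Lipschitz bound

### C.1 Derivatives of the success probability

Let $R$ be monotone and convex, let $z=\mu+Z$, and put $A=-\nabla^2\log\pi_R$. Differentiating the normal density gives
$$v(\mu)=\mathrm E(z\mid z\in R)-\mu,\qquad A(\mu)=I-\mathrm{Cov}(z\mid z\in R).\tag{C.1}$$
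A convolution of log-concave functions is log-concave (Prékopa, 1973), so $\pi_R$ is log-concave. Hence $0\le A\le I$ in the positive semidefinite order.

Let $b_i(z_{-i})=\inf\{z_i:z\in R\}\in[-\infty,\infty]$, where $z_{-i}$ denotes the other coordinates. By monotonicity,
$$\mathrm E(z_i\mid z_{-i},\,z\in R)=\mu_i+h\{b_i(z_{-i})-\mu_i\}.\tag{C.2}$$
Thus $v_i>0$ everywhere if $b_i$ is finite on a set of positive Lebesgue measure, and $v_i\equiv0$ otherwise. The same case applies to all translates and positive dilates of $R$.

Let $e_i$ be the $i$-th unit vector and put $q_i=|Ae_i|=|\nabla v_i|$. Since $\nabla w_i=\nabla v_i/\kappa(v_i)$, Theorem 3(a) is equivalent to
$$q_i\le\kappa(v_i).\tag{C.3}$$

### C.2 Evolution equations

Let $f\ge0$ be a measurable function of at most exponential growth that is not almost everywhere zero. Put
$$F(s,x)=\mathrm E\,f\{e^s(x+Z)\},\qquad s\in\mathbb R,\ x\in\mathbb R^n .$$
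If a function of $(t,y)$ is rewritten in the variables given by $t=e^{2s}$ and $y=e^sx$, then
$$\partial_s-\Delta_x-x\cdot\nabla_x=2t\,(\partial_t-\tfrac12\Delta_y).\tag{C.4}$$
The function $\mathrm Ef(y+\sqrt t\,Z)$ solves the heat equation. Hence $F$ is smooth and positive and satisfies $\partial_sF=\Delta F+x\cdot\nabla F$.

We extend the earlier notation by setting $U=-\log F$, $v=-\nabla U$, $A=\nabla^2U$ and $q_i=|Ae_i|$. Then $\partial_sU=\Delta U-|\nabla U|^2+x\cdot\nabla U$. Define
$$\mathcal L=\partial_s-\Delta-(x+2v)\cdot\nabla .$$
The equation for $U$ and its first two derivatives in $x$ become
$$\mathcal LU=|v|^2,\qquad \mathcal Lv_i=v_i,\qquad \mathcal LA=2A-2A^2 .\tag{C.5}$$
The last identity is a rescaled form of the Hessian equation used by Hamilton (1993). For a smooth function $g$ of one variable, the chain rule gives
$$\mathcal L\,g(v_i)=v_i\,g'(v_i)-g''(v_i)\,q_i^2 .\tag{C.6}$$

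Consider a point where $v_i>0$ and $q_i>0$, and put $\xi=Ae_i$. Applying $\mathcal L$ to both sides of $q_i^2=|\xi|^2$ gives
$$q_i\,\mathcal Lq_i-|\nabla q_i|^2=\xi\cdot\mathcal L\xi-\sum_j|\nabla\xi_j|^2 .$$
By the Cauchy–Schwarz inequality, $|\nabla q_i|^2\le\sum_j|\nabla\xi_j|^2$. With (C.5) this yields
$$\mathcal Lq_i\le 2q_i-2(A^3)_{ii}/q_i .$$

Write $\kappa=\kappa(v_i)$ and $\kappa''=\kappa''(v_i)$. By (C.6) and Lemma B(i),
$$\mathcal L\kappa=2\kappa-2\kappa^2-\kappa''(q_i^2-\kappa^2).$$
Subtraction gives
$$\mathcal L(q_i-\kappa)\le 2(q_i-\kappa)-(2-\kappa'')(q_i^2-\kappa^2)-\frac2{q_i}\bigl\{(A^3)_{ii}-q_i^3\bigr\}.\tag{C.7}$$

Convexity controls the last term. Suppose $A\ge0$, with eigenvalues $\nu_k\ge0$. Let $\omega_k$ be the squared coordinates of $e_i$ in an orthonormal eigenbasis, so that $\sum_k\omega_k=1$. Jensen's inequality gives
$$(A^3)_{ii}=\sum_k\omega_k\nu_k^3\ \ge\ \Bigl(\sum_k\omega_k\nu_k^2\Bigr)^{3/2}=q_i^3 .\tag{C.8}$$
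Equality holds if and only if $e_i$ is an eigenvector of $A$.

### C.3 Proof of Theorem 3(a)

Fix $i$ and $0<\varepsilon<1$. We apply SM C.2 to the smoothed and tilted function
$$f(y)=e^{\varepsilon y_i}\Pr(y+\varepsilon Z\in R).$$
With $\lambda=e^s$, completing the square gives
$$F(s,x)=\exp\bigl(\varepsilon\lambda x_i+\varepsilon^2\lambda^2/2\bigr)\,\Pr\bigl(\lambda x+\varepsilon\lambda^2e_i+\sqrt{\lambda^2+\varepsilon^2}\,Z\in R\bigr).\tag{C.9}$$
By SM C.1, applied to a translated dilate of $R$,
$$0\le A\le\frac{\lambda^2}{\lambda^2+\varepsilon^2}\,I,\qquad v_i\ge\varepsilon\lambda .$$

Define $s_0<0$ by $e^{s_0}=\varepsilon^2\kappa(\varepsilon)$. The function $\kappa$ is positive, concave and increasing. So at $s=s_0$, for all $x$,
$$q_i\le\lambda^2/\varepsilon^2=\lambda\,\kappa(\varepsilon)\le\kappa(\varepsilon\lambda)\le\kappa(v_i).\tag{C.10}$$
We use the maximum principle to carry this inequality to $s=0$.

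Since $0\le A\le I$, there is a constant $K_1$ with $|v(s,x)|\le K_1+|x|$ on $[s_0,0]\times\mathbb R^n$. For large $K_2$, the function $\Gamma=e^{K_2s}(1+|x|^2)$ therefore satisfies
$$\mathcal L\Gamma=e^{K_2s}\{K_2(1+|x|^2)-2n-2|x|^2-4v\cdot x\}>0$$
on this set. For $\eta>0$ put
$$\Xi=e^{-2s}\{q_i-\kappa(v_i)\}-\eta\,\Gamma .$$

Suppose that $\Xi$ is positive somewhere on $[s_0,0]\times\mathbb R^n$. Because $q_i\le1$, it tends to $-\infty$ as $|x|\to\infty$, uniformly in $s$, and so attains a positive maximum. By (C.10) this happens at some $s>s_0$. At the maximum $q_i>\kappa(v_i)>0$, so $\Xi$ is smooth nearby. There we have $\partial_s\Xi\ge0$, $\nabla\Xi=0$ and $\Delta\Xi\le0$, and hence $\mathcal L\Xi\ge0$. On the other hand, (C.7), (C.8) and $\kappa''\le0$ give
$$\mathcal L\Xi\le-e^{-2s}(2-\kappa'')(q_i^2-\kappa^2)-\eta\,\mathcal L\Gamma<0,$$
a contradiction.

Hence $\Xi\le0$. Letting $\eta\downarrow0$ gives $q_i\le\kappa(v_i)$ at $s=0$. By (C.9), $F(0,\cdot)$ converges pointwise to $\pi_R$ as $\varepsilon\downarrow0$, together with its first two derivatives. This proves (C.3). $\square$

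## D The orthant inequality

### D.1 Proof of the inequality in Theorem 3(b)

We now apply SM C.2 to the indicator function of $R$, so that $F(s,\cdot)=\pi_{e^{-s}R}$. Let $J$ be the set of studies on which $R$ depends, and define
$$D=\sum_{i\in J}G(v_i)-U .$$
After taking logarithms, (4) states that $D(0,\mu)\ge0$.

By (C.5), (C.6) and Lemma B(ii),
$$\begin{aligned}\mathcal LD&=\sum_{i\in J}\bigl\{v_iG'(v_i)-G''(v_i)q_i^2-v_i^2\bigr\}\\&=\sum_{i\in J}G''(v_i)\bigl\{\kappa(v_i)^2-q_i^2\bigr\}\ \ge\ 0.\end{aligned}\tag{D.1}$$
The inequality is (C.3) for the region $e^{-s}R$. Since $\nabla F=Fv$, the product rule gives
$$(\partial_s-\Delta-x\cdot\nabla)(FD)=F\,\mathcal LD\ge0 .\tag{D.2}$$

Let $W(t,y)$ be the function $FD$ in the variables $t=e^{2s}$ and $y=e^sx$. In these variables $F$ becomes $u(t,y)=\Pr(y+\sqrt t\,Z\in R)$. By (C.4), (D.2) and $G>0$,
$$\partial_tW\ge\tfrac12\Delta W,\qquad W\ge u\log u\ge-1/e .$$

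Let $B$ be a standard Brownian motion in $\mathbb R^n$. By Itô's formula, $W(1-\tau,\mu+B_\tau)$ is a local supermartingale for $0\le\tau<1$. It is bounded below, so it is a supermartingale by Fatou's lemma. Therefore
$$W(1,\mu)\ \ge\ \mathrm E\,W(1-\tau,\mu+B_\tau)\ \ge\ \mathrm E\,(M_\tau\log M_\tau),\tag{D.3}$$
where
$$M_\tau=u(1-\tau,\mu+B_\tau)=\Pr(\mu+B_1\in R\mid B_{\tau'},\ \tau'\le\tau).$$

By martingale convergence, $M_\tau$ tends almost surely to the indicator of $\{\mu+B_1\in R\}$ as $\tau\uparrow1$. The right-hand side of (D.3) thus tends to zero by bounded convergence. Hence $\pi_R(\mu)D(0,\mu)=W(1,\mu)\ge0$. $\square$

### D.2 The case of equality

For an orthant, equality in (4) follows directly from (3). Conversely, suppose that $D(0,\mu)=0$ for some $\mu$.

Applying SM D.1 to all dilates of $R$ shows that $W\ge0$ everywhere. The first inequality in (D.3) and continuity then force $W\equiv0$ for $0<t<1$. So $D\equiv0$ for $s<0$. By (D.1) and $G''>0$, it follows that $q_i\equiv\kappa(v_i)>0$ for $s<0$ and $i\in J$.

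Inserting this into (C.7) gives $(A^3)_{ii}\le q_i^3$. Equality therefore holds in (C.8), and $e_i$ is an eigenvector of $A$. For $i\notin J$ we have $Ae_i=0$. Hence $A$ is diagonal for all $s<0$, and by continuity also for $s=0$.

It follows that $\log\pi_R$ is a sum of functions of single coordinates. The moment generating function
$$\mathrm E(e^{x\cdot Z}\mid Z\in R)=e^{|x|^2/2}\,\pi_R(x)/\pi_R(0)$$
therefore factorises, so the coordinates of $Z$ are independent given $Z\in R$. The support of this conditional distribution is $R$, because $R$ is closed and monotone. Thus $R$ is a product of closed monotone subsets of the real line, that is, an orthant. $\square$

## E The ordering of the effective thresholds

We prove Theorem 3(c). By symmetry it is enough to consider $i=1$ and $j=2$. Put $\delta=\mu_2-\mu_1\ge0$. The claim is $w_2(\mu)\ge w_1(\mu)-\delta$, or equivalently
$$v_2(\mu)\ge T_\delta\{v_1(\mu)\}.\tag{E.1}$$

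### E.1 The case $n=2$

A symmetric success region that is monotone depends on both studies. By monotonicity, $b_1(z_2)$ is non-increasing in $z_2$, and by (C.2) so is $\mathrm E(z_1\mid z_2,\,z\in R)$. A random variable has non-positive covariance with a non-increasing function of itself. Hence (C.1) gives
$$\partial v_1/\partial\mu_2=\mathrm{Cov}(z_1,z_2\mid z\in R)\le0 .$$
So $w_1$ is non-increasing in its second argument. Using symmetry, this monotonicity and Theorem 3(a) in turn, we obtain
$$w_2(\mu_1,\mu_2)=w_1(\mu_2,\mu_1)\ge w_1(\mu_2,\mu_2)\ge w_1(\mu_1,\mu_2)-\delta .$$

### E.2 The case $n>2$

For $y\in\mathbb R^{n-2}$, the section $R^y=\{(z_1,z_2):(z_1,z_2,y)\in R\}$ is closed, symmetric, monotone and convex. If it is not empty, let $v_1^y$ and $v_2^y$ be the partial derivatives of $\log\pi_{R^y}$ at $(\mu_1,\mu_2)$. Then $v_2^y\ge T_\delta(v_1^y)$. This follows from SM E.1 if $R^y\ne\mathbb R^2$, and both sides vanish if $R^y=\mathbb R^2$.

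Let $Y=(z_3,\dots,z_n)$, so that $\pi_R(\mu)=\mathrm E\,\pi_{R^Y}(\mu_1,\mu_2)$. The partial derivatives of $\pi_{R^y}$ lie between $0$ and $\phi(0)$, so we may differentiate under the expectation. This gives
$$v_k(\mu)=\mathrm E(v_k^Y\mid z\in R),\qquad k=1,2 .$$
By Lemma B(iii) and Jensen's inequality,
$$v_2(\mu)\ge\mathrm E\{T_\delta(v_1^Y)\mid z\in R\}\ge T_\delta\{v_1(\mu)\},$$
which is (E.1). $\square$

## F Weighted criteria for two studies

We prove Theorem 4. Put $U=-\log\pi_R$ and
$$\Theta(\mu)=U(\mu)-H(t_o-\mu_o)-H(t_r-\mu_r).$$
The dominance in the theorem means that $\Theta\le0$ on $[0,\infty)^2$. We have $\Theta(0)=0$ and
$$\partial\Theta/\partial\mu_i=h(t_i-\mu_i)-h\{w_i(\mu)\},\qquad i\in\{o,r\}.\tag{F.1}$$

*Necessity.* Dominance requires (F.1) to be non-positive at $\mu=0$. This means $t_i\le w_i(0)=a_i(0)$.

*Sufficiency.* Suppose that $t_i\le w_i(0)$ for both $i$. For $\tau\ge0$, Theorem 3(a) gives $w_i(\tau e_i)\ge w_i(0)-\tau\ge t_i-\tau$. By (F.1), $\Theta\le0$ on both non-negative axes.

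Assume that $\Theta$ is positive somewhere in $[0,\infty)^2$. For small $\varepsilon>0$, so is $\Theta(\mu)-\varepsilon(\mu_o+\mu_r)$. Since $\Theta\le U\le U(0)$ on $[0,\infty)^2$, this function attains a positive maximum, necessarily at an interior point $\mu$. There (F.1) equals $\varepsilon$, so $w_i(\mu)<t_i-\mu_i$ for both $i$. Theorem 3(b) now gives
$$U(\mu)\le H\{w_o(\mu)\}+H\{w_r(\mu)\}<H(t_o-\mu_o)+H(t_r-\mu_r).$$
Thus $\Theta(\mu)<0$, a contradiction.

*Existence.* By Theorem 3(b), the ratio
$$\zeta=\frac{U(0)}{H\{a_o(0)\}+H\{a_r(0)\}}$$
lies in $(0,1]$. Define $t_i$ by $H(t_i)=\zeta\,H\{a_i(0)\}$. Then $t_i\le a_i(0)$ and $\bar\Phi(t_o)\bar\Phi(t_r)=\pi_R(0)$. $\square$
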